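# A stretched-exponential query lower bound for inverse mixed quasi-variational inequalities with a global error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zou proved a global residual error bound for inverse mixed quasi-variational inequalities (IMQVI) with a Lipschitz strongly monotone couple and a slowly moving constraint set. We show that these hypotheses admit no efficient black-box method. For all large $n$ and $L$ we construct a random problem in $R^n$ with a fixed constraint set, a unique solution, Lipschitz constants $L$ and couple modulus $L^{-2}$. Any randomized or quantum method making at most $\exp(\min\{n,L\}^{c_0})$ local queries halves the initial residual with probability at most $\exp(-\min\{n,L\}^{c_0})$, where $c_0>0$ is absolute.

**Keywords:** inverse mixed quasi-variational inequality; strongly monotone couple; error bound; bi-Lipschitz mapping; query complexity

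## 1 Introduction

Inverse variational inequalities arise in the control of network equilibria [2]. Versions with a moving constraint set were studied by Aussel *et al.* [3] and by Dey and Reich [4]. Li and Zou [1] included a convex term $f$. With their parameter $\rho$ equal to 1, the IMQVI asks for $x$ such that $Ax\in K(x)$ and

$$\langle g(x),y-Ax\rangle+f(y)-f(Ax)\ge0,\quad\forall y\in K(x).\tag{1.1}$$

The existence theorem of [1] assumes, among other conditions, that $g$ is strongly monotone. Its proof gives a contraction, and hence an algorithm with a dimension-free linear rate. The error bounds of [1] assume monotonicity only of the couple $(A,g)$. We ask whether any efficient algorithm exists under these weaker hypotheses.

The answer is negative. With Lipschitz constants $L$ and couple modulus $L^{-2}$, halving the residual in $R^n$ can require $\exp(\min\{n,L\}^{c_0})$ queries. This holds for randomized and quantum methods, even with derivative information. The proof gives the same bound for inverting an $L$-bi-Lipschitz bijection. It needs $L$ to grow, and the examples are not smooth.

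The complexity of monotone problems is polynomial in their parameters; see, for instance, [5]. Exponential bounds are known for Brouwer fixed points [6–8], for min-max optimization [9], and for deterministic methods seeking Goldstein stationary points [10]. None of these classes requires a bi-Lipschitz residual, and we know of no published superpolynomial bound under that requirement.

We use several earlier ideas. Lemma 3.1 is the hidden-path construction of Hirsch, Papadimitriou and Vavasis [6] in the Euclidean form of Rubinstein [8]. That bi-Lipschitz mappings can flatten large sets goes back to [11]. Borrowing and restoring memory comes from catalytic computation [12]. Revealing secrets one at a time follows Nemirovski [13], and its quantum form follows [14, 15].

Section 3 constructs a gate that forces certain quantities to be small while hiding a random key. Section 4 composes exponentially many gates in polynomial dimension and with polynomial distortion. Section 5 derives the lower bound.

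## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Let $P_K^fz$ be the minimizer of $\frac12|y-z|^2+f(y)$ over $K$. The residual of (1.1) is

$$e(x)=Ax-P^f_{K(x)}(Ax-g(x)).$$

**Definition 2.1** The pair $(A,g)$ is a *$\mu$-strongly monotone couple* if $\langle Ax-Ay,g(x)-g(y)\rangle\ge\mu|x-y|^2$ for all $x,y$. A bijection is *$L$-bi-Lipschitz* if it and its inverse are $L$-Lipschitz.

**Definition 2.2** A *local query* at $x$ returns data determined by the germs of $A$ and $g$ at $x$, such as exact values and generalized Jacobians. A randomized method chooses its queries adaptively. A quantum method queries superpositions over an arbitrary finite set of points, and a finite binary encoding of the data is added modulo 2 to an answer register. Both know $K$ and $f$.

Below, $m$ is a large integer and $C,c>0$ are absolute constants. The letter $Q$ denotes a bound of the form $m^C$. These may change from line to line. Put

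$$[t]=\min\{1,\max\{0,t\}\},\qquad \chi_h(u)=[100(\|u\|-h)],\qquad \operatorname{soft}_h(t)=t-\operatorname{med}(-h,t,h),$$

where med is the median. Let $\pi_r$ be the projection onto the Euclidean ball of radius $r$ about $0$.

Let $\psi$ be the triangle wave of period 4 with $\psi(t)=t$ on $[-1,1]$, and let $\varsigma(t)=[10(1-|t|)]$.

**Definition 2.3** A *block* of scale $r$ is a vector $x\in R^d$ with $d$ odd. Its *register* and its vector field are

$$q(x)=r\operatorname{med}_k\psi(x_k/r),\qquad V(x)_k=\psi'(x_k/r)\,\varsigma(\psi(x_k/r)),$$

with $V(x)_k=0$ at the corners of $\psi$. To *drive* the register at rate $\omega$ means to let $\dot x=\omega V(x)$. A *bank* is a tuple of blocks. Lipschitz constants on banks refer to $\|\cdot\|$.

**Lemma 2.1**

(i) *The register is 1-Lipschitz. The field $V$ is bounded by 1 and is $10/r$-Lipschitz.*

(ii) *A driven register satisfies $\dot q=\omega\,\varsigma(q/r)$. If it moves only within $[-0.9r,0.9r]$, the final block is obtained by following $V$ for a time equal to the change of the register. Each of the initial and final blocks is then a $C$-Lipschitz function of the other and of this change.*

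(iii) *If $w$ is uniform on $[0,4r]^d$, then $\Pr(|q(x+w)|\ge\varepsilon r)\le2\exp(-d\varepsilon^2/2)$.*

*Proof* Part (i) is immediate. The numbers $r\psi(x_k/r)$ all solve the scalar equation in (ii). Their order is therefore preserved, and their median solves it too. This gives (ii), since $\varsigma=1$ on $[-0.9,0.9]$. Part (iii) is Hoeffding's inequality. □

## 3 Some properties of the auxiliary mappings

**Lemma 3.1** *There is an absolute $\lambda\in(0,1/3)$ with the following property. For large $p$ and $T\le\exp(cp)$, there are random vectors $\xi_1,\dots,\xi_T$ and Euclidean $C$-Lipschitz mappings $H_1,\dots,H_T=H$ of $R^p$ into its unit ball. The mapping $H_t$ is determined by $\xi_1,\dots,\xi_t$. For every $y$ and $0\le t\le T-6$, with conditional probability at least $1-\exp(-cp)$ given $\xi_1,\dots,\xi_t$,*

$$H=H_{t+6}\text{ near }y,\qquad |H(y)-y|\ge20\lambda.\tag{3.1}$$

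*Proof* Fix a unit vector $\xi_0$. Choose each $\xi_i$ uniformly among the unit vectors of $\xi_0^\perp$ whose inner products with the earlier vectors are at most $0.01$ in absolute value. By concentration of measure, these form at least half of that sphere.

Take the polygonal path equal to $s\xi_0$ for $s\le2$ and to $2\xi_0+\xi_i$ at time $2+i$. Smooth it with a fixed even mollifier supported in $[-1/4,1/4]$. The resulting curve $\Gamma(s)$, $s\le T+1$, has bounded first and second derivatives, and

$$|\Gamma(s)-\Gamma(s')|\ge c\min\{1,|s-s'|\}.$$

Indeed, this holds for orthonormal vectors, and two points involve at most seven of the nearly orthonormal $\xi_i$. Hence, for some absolute $\delta\le0.01$, every $y$ at distance $\varrho\le5\delta$ from the curve has a unique nearest point $\Gamma(s)$, with $s$ locally $C$-Lipschitz in $y$ [16]. Let $\mathbf t(s)$ be the unit tangent.

Define three functions by linear interpolation:

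- $\omega_1=1$ on $[0,2\delta]$ and $\omega_1=0$ from $3\delta$ on;
- $\omega_2=1$ on $[0,\delta]$, $\omega_2=-1$ on $[2\delta,3\delta]$ and $\omega_2=0$ from $4\delta$ on;
- $\omega^t=1$ on $[-1,t-1]$ and $\omega^t=0$ outside $(-2,t)$.

Put
$$H_t(y)=\omega^t(s)\big(\omega_1(\varrho)\Gamma(s)+\omega_2(\varrho)\mathbf t(s)\big)$$
in the tube, and $H_t=0$ elsewhere. This mapping is $C$-Lipschitz and bounded by 4.

If $y$ lies in the tube with $s\ge t+4$, then $|y|\le4$ and $\langle y,\xi_i\rangle\ge1/4$ for some $i>t$. This has conditional probability at most $2T\exp(-(p-1)/512)$. Otherwise $H=H_{t+6}$ near $y$, and $|H(y)-y|\ge\delta$ in each of the following cases.

- If $\varrho\ge4\delta$, then $H(y)=0$ and $|y|\ge\varrho$.
- If $\varrho\le\delta$, the tangential component of $H(y)-y$ is at least 1.
- If $\delta\le\varrho\le2\delta$, or if $\delta\le\varrho\le4\delta$ and $s\le1$, the normal component has length $\varrho$.
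- In the remaining case, $y-H(y)$ is within $4\delta$ of $\alpha_1\Gamma+\alpha_2\mathbf t$, where $\alpha_i\ge0$ and $\max\alpha_i=1$. Since $\langle\Gamma,\xi_0\rangle\ge1$, $\langle\mathbf t,\xi_0\rangle\ge0$ and $|\Gamma|\le3$, this vector has length at least $\max\{\alpha_1,\alpha_2-3\alpha_1\}\ge1/4$.

Finally, replace $H_t(y)$ by $H_t(4y)/4$ and take $\lambda=\delta/80$. □

From now on, $p$ is a sufficiently large constant multiple of $m$, and $d$ is an odd integer comparable to a sufficiently large constant multiple of $p$. Put $J=1+mp$.

Fix a $d\times p$ matrix $M$ with $\|M\zeta\|\le|\zeta|/600$ such that, for every $\zeta\ne0$, fewer than $d/6$ coordinates of $M\zeta$ have absolute value at most $c|\zeta|/\sqrt p$. Independent uniform rows of length $1/600$ have this property with positive probability, by the uniform law of large numbers for slabs [17].

The next lemma moves many registers away from $\pm1$ with a single shift having only $p$ parameters.

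**Lemma 3.2** *There are $D\le C\log m$ and $\eta\in[1/Q,0.01]$ with the following property. On banks $a=(a_1,\dots,a_j)$ of $j\le J$ blocks of length $d$ and scale 1, there are $Q$-Lipschitz functions $S(a)\in R^p$ and $\varphi(a)\in[0,1]$, computed from $D$ evaluations of $H$, such that $|S|\le2$ and*

(i) *$\varphi(a)=1$ if all evaluation points satisfy $|H(y)-y|\ge18\lambda$;*

(ii) *if $\varphi(a)>0$, then $|q(a_i+MS(a))|<1-2\eta$ for all $i$.*

*Proof* Let $B(x,\varepsilon)=\{\zeta:|\zeta|\le3,\ |q(x+M\zeta)|\ge1-\varepsilon\}$. For $\zeta\in B(x,3\eta)$, more than half of the coordinates of $x+M\zeta$ are within $3\eta$ of odd integers. Among any three such vectors, two share at least $d/6$ of these coordinates. There $|(M(\zeta-\zeta'))_k|\le6\eta$, since $\|M(\zeta-\zeta')\|\le0.01$. Thus two balls of radius $C\eta\sqrt p$ cover $B(x,3\eta)$.

For $x\in\eta Z^d$, place unit masses at the two centers. Extend this measure to all $x$ by multilinear interpolation, and let $\nu_a$ be the sum of the measures of $a_1,\dots,a_j$. Its mass is at most $2J$, and it is $4Jd/\eta$-Lipschitz in total variation. Any ball of radius $C\eta\sqrt p$ centered in some $B(a_i,2\eta)$ has mass at least 1.

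Put $N_k=2J(1-\lambda)^k$, and let $D$ be the first index with $N_D<1$. Let $\omega(y)=\min\{1,\exp(2-|y|)\}$ and $\zeta_0=0$. Writing $y=(\zeta-\zeta_k)/\lambda^k$ in the integrals, define

$$W_k=\int\omega(y)\,d\nu_a(\zeta),\qquad y_k=\frac{\int\pi_2(y)\,\omega(y)\,d\nu_a(\zeta)}{\max\{N_k,W_k\}},\qquad \zeta_{k+1}=\zeta_k+\lambda^kH(y_k).$$

Set
$$S=\zeta_D,\qquad\varphi=\min_{k<D}\left[\frac{|H(y_k)-y_k|}{9\lambda}-1\right],\qquad\eta=\frac{c\lambda^D}{\sqrt p}.$$
Because $|\nabla\omega|\le\omega$, we have $\operatorname{Lip}y_k\le C\lambda^{-k}\operatorname{Lip}\zeta_k+C\operatorname{Lip}\nu_a$ for $k<D$. So $S$ and $\varphi$ have Lipschitz constants at most $C^D\operatorname{Lip}\nu_a\le Q$. Part (i) is clear.

Suppose that $W_k\le N_k$ but $W_{k+1}>N_{k+1}$. Let $I$ be the mass of the set $|y-H(y_k)|\le3\lambda$. Outside this set, $\omega((y-H(y_k))/\lambda)\le\omega(y)/2$. Hence $W_{k+1}\le(N_k+I)/2$, so $I>(1-2\lambda)N_k$. It follows that

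$$|y_k-H(y_k)|\le3\lambda+3(N_k-I)/N_k\le9\lambda.$$

Thus $\varphi(a)>0$ implies $W_D<1$ by induction. The ball of radius $2\lambda^D$ about $S(a)$ then has mass less than 1, which proves (ii). □

We now define the gate. It has small parameters $\gamma,\theta$, chosen below, with $\gamma,\theta\le0.01$ and $\theta\sqrt p\le\gamma\eta$. It acts on three banks.

| Bank | Blocks | Block length | Scale | Registers |
|---|---|---|---|---|
| $a$ | $j$ | $d$ | $1$ | $u$ |
| $b$ | $j+p$ | $d'$ | $10$ | $s=(z,\zeta)\in R^j\times R^p$ |
| $a^+$ | $j+p$ | $d$ | $\theta$ | $v$ |

Let $X$ drive every pair $(s_i,v_i)$ for unit time at the rates

$$\tfrac\pi2\left[6-10\sqrt{s_i^2+v_i^2}/\theta\right](v_i,-s_i).$$

It preserves $s_i^2+v_i^2$. It maps $(s_i,v_i)$ to $(v_i,-s_i)$ on the disc of radius $0.5\theta$, and does nothing outside the disc of radius $0.6\theta$.

For $h\in\{0.1,0.2\}$ and $t\in[0,1]$, put $t'=[2t-1]$ and define five operations.

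- $O_1$ drives $\zeta$ at rate $\gamma\chi_{0.4}(u)S(a)$ for time $t'$.
- $O_2$ adds $t'\chi_{0.5}(u_i)M\pi_3(\zeta/\gamma)$ to each block $a_i$.
- $O_3$ drives each $u_i$ at rate $-\operatorname{soft}_{0.6}(u_i)$ for time $t'\log(1/\eta)$.
- $O_4$ drives both $u_i$ and $z_i$ at rate $-\chi_{h-0.02}(u_i)\operatorname{soft}_h(u_i-z_i)$ for time $t'$.
- $O_5$ drives each $s_i$ at rate $-\chi_{h-0.04}(u)\operatorname{soft}_{0.3\theta}(s_i)$ for time $[2t]\log(10/\theta)$.

The *gate* is $G_h^t=X^{-1}O_5O_4O_3O_2O_1X$. Primes on banks and registers denote its outputs.

**Lemma 3.3** *Suppose that $1/\gamma,1/\theta\le Q$.*

(i) *The gate is a bijection. It and its inverse are $Q$-Lipschitz jointly with $t$. The inverse is $Q_1$-Lipschitz in $t$, where $Q_1=Q_0\log(1/\theta)$ and $1\le Q_0\le Q$ is independent of $\theta$. The outputs $a',b',v'$ are $Q$-Lipschitz functions of $(a,b,v,t)$, and $a^+$ moves as in Lemma 2.1(ii).*

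(ii) *The gate does nothing if $t=0$ or $\|u\|\le h-0.04$.*

(iii) *If $t=1$, $\varphi(a)>0$ and $\|s\|\le0.2\theta$, then $\|u'\|\le h+0.01$.*

(iv) *On the set where $\|s\|\le0.2\theta$ and $\|v\|\le0.3\theta$, we have $b'=b$, and the other outputs do not depend on $b$.*

(v) *Under the hypotheses of both* (iii) *and* (iv),

$$u_i'=\operatorname{med}(v_i-h,u_i,v_i+h)\quad(i\le j),\tag{3.2}$$

$$v_i=\operatorname{med}(u'_i-h,\hat z_i,u'_i+h)\quad(i\le j),\qquad (v_i)_{i>j}=\hat\zeta-\gamma F(a',\hat s).\tag{3.3}$$

*Here $\hat s=(\hat z,\hat\zeta)$ is a $Q$-Lipschitz function of $v'$. The function $F$ is $Q$-Lipschitz, and is $Q_*$-Lipschitz in $a'$, where $1\le Q_*\le Q$ is independent of $\gamma$ and $\theta$.*

*None of these bounds depends on $d'$.*

*Proof* (i) For fixed $b$, the operation $O_2$ is the identity plus a $\frac12$-Lipschitz mapping. The other operations are flows of bounded fields that are $C$-Lipschitz in the moving blocks and $Q$-Lipschitz in the rest. For $X$, this uses that its rates are $O(\theta)$. By Gronwall's inequality, $X$ and $O_4$ are $C$-bi-Lipschitz, $O_3$ is $\eta^{-C}$-bi-Lipschitz, and $O_5$ is $\theta^{-C}$-bi-Lipschitz.

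In the inverse gate, $O_5^{-1}$ has speed at most $C\log(1/\theta)$ in $t$, and all later operations have bounds independent of $\theta$. The last assertion follows from Lemma 2.1(ii).

(ii) All five operations do nothing.

(iii) After $X$ we have $\|s\|\le0.6\theta$. Let $z$ denote the first $j$ registers of $b$ at this moment. If $|u_i|\ge0.51$, both cutoffs in $O_1,O_2$ equal 1, and the shift of $a_i$ differs from $MS(a)$ by at most $\eta$. Every register changes by at most $0.005$ under $O_2$. Lemma 3.2 therefore gives $\|u\|\le1-\eta$ after $O_2$.

After $O_3$, the registers $\tilde u$ satisfy $\|\tilde u\|\le0.8$. Moreover, either $\tilde u_i=u_i$, or both have the same sign and absolute value above $0.49$.

During $O_4$, the difference of the two driven registers is constant, and the cutoff equals 1 wherever they move. Denote by $\hat s$ the registers of $b$ after $O_4$. Then

$$u_i'=\operatorname{med}(z_i-h,u_i,z_i+h),\qquad \hat z_i=z_i-\operatorname{soft}_h(u_i'-\hat z_i).\tag{3.4}$$

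This proves (iii).

(iv) Now $X$ maps $(s,v)$ to $(v,-s)$. If $t\le1/2$ or $\|u\|\le h-0.02$, the five operations do nothing.

Otherwise $\|u\|>h-0.02$ persists through $O_1,\dots,O_4$, so $O_5$ runs for its full time with cutoff 1. The registers of $b$ stay in $[-1,1]$, because $O_4$ moves $z_i$ toward $u_i$. After $O_5$ they form a vector $s^*$ with $\|s^*\|\le0.4\theta$. Both $s^*$ and $a'$ depend only on $(a,v,t)$. Finally, $X^{-1}$ maps $(s^*,-s)$ to $(s,s^*)$, and Lemma 2.1(ii) gives the claim.

(v) Here $z_i=v_i$, so (3.4) gives both median formulas. By the proof of (iv), $\hat s$ is recovered from $v'=s^*$ by reversing $O_5$ with cutoff 1. Also,
$$\hat\zeta=(v_i)_{i>j}+\gamma\chi_{0.4}(u)S(a).$$
The bank $a$ is recovered from $(a',\hat s)$ by inverting $O_4,O_3,O_2$. For fixed $\hat s$, this recovery is $C\eta^{-C}$-Lipschitz in $a'$. Take $F=\chi_{0.4}(u)S(a)$. □

We fix the parameters in the following order. First take $\gamma=1/(mQ_*)$. Next take $\theta\ge1/Q$ so small that

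$$\theta\sqrt p\le\gamma\eta,\qquad400\,Q_1\theta\le1.\tag{3.5}$$

Finally, take an odd $d'\le Q$ with $d'\theta^2$ at least a sufficiently large constant multiple of $m$.

## 4 The construction of the hard mapping

Put $r_l=\theta^{l-1}$ and $j_l=1+(l-1)p$. For each level $1\le l\le m+1$, take two banks $a_l^1,a_l^2$ of $j_l$ blocks of length $d$ and scale $r_l$. For $l\le m$, take a bank $b_l$ of $j_{l+1}$ blocks of length $d'$ and scale $10r_l$. The total dimension is at most $Q$.

We define a *call* $\Psi_l(a;\sigma,\tau)$, where $a$ is one of $a_l^1,a_l^2$ and $\sigma,\tau\in[0,1]$. A call of level $m+1$ does nothing. A call of level $l\le m$ performs two *stages*, $\nu=1,2$. In units of $r_l$, stage $\nu$ is as follows.

1. Let $w$ be the *key* of this stage, a uniform random shift of $b_l$ over a period in every coordinate. Let $u$ and $s$ be the current registers of $a$ and $b_l+w$.
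2. Put
$$\sigma'=\begin{cases}[4\sigma],&\nu=1,\\ \min\{[4\sigma-2],\chi_{0.11}(u)\},&\nu=2,\end{cases}$$
$$\tau'=\min\{[2\tau-1],\ \varphi(a),\ [2-10\|s\|/\theta]\},\qquad t=\min\{[4\sigma-2\nu+1],[2\tau]\}.$$
3. Run the subcall $\Psi_{l+1}(a_{l+1}^\nu;\sigma',\tau')$.
4. Apply $G^t_{\nu/10}$ to $(a,b_l+w,a_{l+1}^\nu)$, and subtract $w$ again.

The $2^{m+1}-2$ stages of $\Psi=\Psi_1(a_1^1;1,1)$ have independent keys, drawn once and independently of $H$. A subcall does not change the banks that determine its parameters. By induction, every call is a bijection, and both it and its inverse are Lipschitz jointly with the parameters.

A call is *active* if $l\le m$ and $\sigma,\tau>0$. Inactive calls do nothing.

**Lemma 4.1**

(i) *If $\sigma'<1$, the gate of that stage satisfies the hypothesis of Lemma 3.3*(ii).

(ii) *If a stage has an active subcall and $t=1$, then nothing changes in the call after that stage, and the call returns $\|u'\|\le0.21$.*

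(iii) *At most one subcall of any call is active.*

*Proof* (i) Either $t=0$, or $\nu=2$ and $\|u\|<0.12$.

(ii) Since $\tau'>0$, Lemma 3.3(iii) applies. If $\nu=1$, it gives $\|u'\|\le0.11$, so the second stage has $\sigma'=0$ and does nothing.

(iii) If the second subcall is active, then $\sigma,\tau>1/2$, so the first gate has $t=1$. By the proof of (ii), the first subcall cannot be active. □

**Theorem 4.1** *For every choice of the keys and of $H$, the mapping $\Psi$ is $Q$-bi-Lipschitz.*

*Proof* Move either the input or the output along a segment at unit speed. All intermediate quantities are Lipschitz along it. Two Lipschitz functions that agree on a set have equal derivatives almost everywhere on that set. We may therefore estimate speeds separately in finitely many cases.

By Lemma 4.1, the active calls form a chain of levels $1,\dots,k$. Let $\sigma_l,\tau_l$ be their parameters, and let $\mu_l$ be the speed of the registers returned by call $l$, in the original units.

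For $l<k$, the gate following the active subcall is the *reader* of level $l$. We have $\tau_l>1/2$, so the gate times of this call depend only on $\sigma_l$. Lemma 4.1(ii), applied at level $l+1$, gives the following fact.

$(*)$ *If $l<k-1$, $\sigma_{l+1}=1$ and the reader has $t=1$, then (3.2) and (3.3) hold for the reader.*

*The input has unit speed.* Every active call receives its banks unchanged from the input. Indeed, an earlier first gate changes $a_{l+1}^1$, whereas the second subcall uses $a_{l+1}^2$. When the second subcall is active, that first gate has $t=1$ and reads only input banks. Since $4\theta\le1$, induction on $l$ gives $r_l|\dot\sigma_l|,\ r_l|\dot\tau_l|\le Q$.

We claim that $\mu_l\le Q$ whenever $\sigma_l=1$. For $l\ge k-1$, at most four gates are involved. If $l<k-1$ and $\sigma_{l+1}<1$, the reader does nothing, so again $\mu_l\le Q$. In the remaining case, $(*)$ and (3.2) give
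$$\mu_l\le\max\{Q,\mu_{l+1}\}.$$
This proves the claim.

By Lemma 4.1(i), every gate that changes anything reads registers $v$ of speed at most $Q$. Lemma 3.3(i) and Lemma 2.1(ii) now bound the speeds of all output banks by $Q$.

*The output has unit speed.* The bank returned by call $l$ is changed afterwards only by the reader of level $l-1$. By Lemma 2.1(ii), its speed is at most $C(1+\mu_l)$. Put

$$E_l=\max\{\mu_l,\ 4Q_1r_l|\dot\sigma_l|\}.$$

Then $E_1\le1$. We show that

$$E_{l+1}\le E_l+Q,\qquad l<k-1.\tag{4.1}$$

- Suppose $\sigma_{l+1}<1$. The reader does nothing, so $\mu_{l+1}\le1$. If it is the second gate, the argument of $\chi_{0.11}$ is the vector of registers returned by call $l$. Hence $|\dot\sigma_{l+1}|\le\max\{4|\dot\sigma_l|,100\mu_l/r_l\}$, and (3.5) gives (4.1).
- Suppose $\sigma_{l+1}=1$ and the reader has $t<1$. Then $\sigma_l<1$, and nothing changes later in call $l$. By Lemma 4.1(i), the reader of level $l-1$ does nothing. All outputs of the reader of level $l$ are therefore final. Lemma 3.3(i) gives $\mu_{l+1}\le Q+4Q_1r_l|\dot\sigma_l|$.
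- Suppose $\sigma_{l+1}=1$ and $t=1$. The reader's output $v'$ is final, so $\hat s$ has speed at most $Q$. By $(*)$ and (3.3),
$$\mu_{l+1}\le\max\{\mu_l,\ Q+C\gamma Q_*(1+\mu_l)\}\le\mu_l+Q.$$

In the last two cases $\dot\sigma_{l+1}=0$. This proves (4.1), and so $E_l\le1+mQ$ for all $l<k$.

Inverting the two gates of each call $l<k$, we find that all their inputs have polynomially bounded speed. The formulas for $\sigma',\tau'$ then bound $r_k|\dot\sigma_k|$ and $r_k|\dot\tau_k|$ polynomially, because $4\theta\le1$. It remains to invert the two gates of call $k$. Every input bank is either untouched or an input of a gate in the chain, so its speed is at most $Q$. □

Number the stages in the order in which their gates are applied. Each stage evaluates $H$ at $D$ points when it begins, so one run uses $R=(2^{m+1}-2)D$ evaluations. Take $T=6R2^m$ in Lemma 3.1. Let $\mathcal F_k$ be generated by the first $k$ keys and by $\xi_1,\dots,\xi_{6Rk}$.

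**Theorem 4.2** *For $1\le k\le2^m$ there is an $\mathcal F_k$-measurable mapping $\Psi^{(k)}$ with the following property. For every $x$, with conditional probability at least $1-2^{-4m}$ given $\mathcal F_{k-1}$, the mappings $\Psi$ and $\Psi^{(k)}$ agree near $x$, and the block $a_1^1$ of $\Psi(x)$ has register in $[-0.21,0.21]$.*

*Proof* Define $\Psi^{(k)}$ by making two changes to the run.

- The $i$th evaluation of $H$ uses $H_{6R(k-1)+6i}$.
- In each stage numbered above $k$, a temporary zero bank replaces $b_l+w$, both in $\tau'$ and in the gate. The bank $b_l$ is left untouched.

Consider two events for this modified run at $x$. The first is that every evaluation satisfies (3.1), with the truncated mapping used there. The second is that every stage numbered at least $k$ begins with a bank $b_l$ for which its true key gives $\|s\|<0.1\theta$.

Given the keys, each evaluation point is determined by the vectors $\xi_i$ used earlier and those in $\mathcal F_{k-1}$. In the second event, each bank is conditionally independent of the key being tested. By Lemmas 3.1 and 2.1(iii), the probability that either event fails is at most

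$$R\exp(-cp)+2^{m+2}J\exp(-d'\theta^2/20000)\le2^{-4m}.$$

Assume both events hold. We show by induction along the computation that the true and modified runs agree. A stage numbered at least $k$, and each stage enclosing it, has $\varphi=1$ and $\|s\|<0.1\theta$. It therefore has $\tau=\tau'=1$. If its gate has $t=1$, Lemma 3.3(iii) applies.

Consider a gate numbered $i>k$. If Lemma 3.3(ii) applies, the gate does nothing in either run. Suppose that it does not apply.

If the level is less than $m$, Lemma 4.1(i) gives $\sigma'=1$. Gate $i-1$ is the last gate of the subcall and has $t=1$. Thus $\|v\|\le0.21\theta$, and the two runs agree by Lemma 3.3(iv).

If the level is $m$, take the innermost second stage among stage $i$ and those enclosing it. One exists because $i>1$. Gate $i-1$ is the gate of the first stage of the same call. Since Lemma 3.3(ii) does not apply to gate $i$, that call has $\sigma>1/2$, and $\|u\|>0.11$ after gate $i-1$. But gate $i-1$ then has $t=1$, which contradicts Lemma 3.3(iii).

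So the runs agree at $x$. The modified run is continuous in its input. At nearby points the truncated mappings still agree with $H$, the displacements exceed $18\lambda$, and the second event persists. The runs therefore agree near $x$. Lemma 3.3(iii), applied to the last gate, gives the bound on the register. □

## 5 Lower bounds for IMQVI

We first recall the error bound whose hypotheses are under examination.

**Theorem LZ** (Theorem 5.1 of [1], with $\rho=1$) *Suppose that $g$ and $A$ have Lipschitz constants $\alpha$ and $\beta$ and form a $\mu$-strongly monotone couple. Suppose also that $x\mapsto P^f_{K(x)}z$ is $\kappa$-Lipschitz for every $z$, where $0<(\alpha+\beta)\kappa<\mu$. Then a solution $x^*$ of (1.1) satisfies*

$$|x-x^*|\le\frac{\alpha+\beta}{\mu-(\alpha+\beta)\kappa}\,|e(x)|\quad\text{for all }x.$$

**Theorem 5.1** *There are absolute constants $c_0,n_0>0$ such that the following holds for all $n,L\ge n_0$. Let $K\subset R^n$ be nonempty, closed and convex, and let $f$ be proper, convex and lower semicontinuous on $K$. There is a random pair $(A,g)$ such that, for (1.1) with $K(x)\equiv K$:*

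(i) *$A$ and $g$ are $L$-Lipschitz and form an $L^{-2}$-strongly monotone couple, so the hypotheses of Theorem LZ hold;*

(ii) *there is a unique solution $x^*$, and $L^{-1}|e(x)|\le|x-x^*|\le L|e(x)|$ for all $x$;*

(iii) *every randomized or quantum method making at most $\exp(\min\{n,L\}^{c_0})$ local queries returns a point with $|e(x)|\le\frac12|e(0)|$ with probability at most $\exp(-\min\{n,L\}^{c_0})$.*

*Proof* Take $m=\lfloor\min\{n,L\}^{1/C}\rfloor$ with $C$ large. The dimension of the construction is polynomial in $m$, so Theorem 4.1 also holds in the Euclidean norm. Extend $\Psi$ by the identity on the remaining coordinates. It is then an $L$-bi-Lipschitz bijection of $R^n$.

Let $y^*$ equal 1 on the $d$ coordinates of $a_1^1$ and 0 elsewhere. Put

$$A=g=\Psi-y^*+P_K^f(0).$$

Then $e(x)=\Psi(x)-y^*$, and (1.1) is equivalent to $Ax=P_K^f(0)$. This proves (i) and (ii), since $\kappa$ can be arbitrarily small.

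By Lemma 3.3(ii), $\Psi(0)=0$, so $|e(0)|=\sqrt d$. If the register of $a_1^1$ in $\Psi(x)$ is at most $0.21$, more than half of the coordinates of that block differ from 1 by at least $0.79$. Hence

$$|e(x)|\ge0.79\sqrt{d/2}>\tfrac12|e(0)|.\tag{5.1}$$

Let a method make $N<2^m$ queries, and put $\varepsilon=2^{-4m}$.

For a randomized method, fix its random choices and count its output as query $N+1$. Answer query $k$ using $\Psi^{(k)}$ in place of $\Psi$. The $k$th query point is then $\mathcal F_{k-1}$-measurable. By Theorem 4.2, with probability at least $1-(N+1)\varepsilon$ all answers are the true ones and the output satisfies (5.1).

For a quantum method, let $U$ and $U_k$ be the query unitaries for $\Psi$ and $\Psi^{(k)}$. Let $\phi_k$ be the state before query $k$ when the earlier queries use $U_1,\dots,U_{k-1}$, and let $\phi_{N+1}$ be the corresponding final state. Since $\phi_k$ is $\mathcal F_{k-1}$-measurable, Theorem 4.2 gives

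$$\mathbb E|(U-U_k)\phi_k|^2\le4\varepsilon,\qquad\mathbb E|\Pi\phi_{N+1}|^2\le\varepsilon,$$

where $\Pi$ projects onto the successful outputs. The true final state differs from $\phi_{N+1}$ by at most $\sum_{k\le N}|(U-U_k)\phi_k|$. By the triangle inequality in mean square, the success probability is at most $(2N+1)^2\varepsilon$.

In both cases it is at most $2^{-m}$. This gives (iii) for a sufficiently small $c_0$. □

Taking $L$ to be a power of $n$, we obtain the following theorem.

**Theorem 5.2** *Fix $\delta>0$ and let $L=n^\delta$. On problems satisfying* (i) *and* (ii) *of Theorem 5.1, the worst-case number of local queries needed to halve $|e(0)|$ with probability $2/3$ is $\exp(n^{\Theta(1)})$. This holds for deterministic, randomized and quantum methods, with exponents depending on $\delta$.*

*Proof* Theorem 5.1 gives the lower bound. By (ii), $|x^*|\le L|e(0)|$, and every point within $|e(0)|/(2L)$ of $x^*$ halves the residual. It suffices to query a net of at most $(1+4L^2)^n$ points. □

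**Remark 5.1** The contraction in Theorem 4.1 of [1] therefore has no efficient replacement under the hypotheses of Theorem LZ. Even when a solution is known to exist, no method has query complexity polynomial in $n$, $\alpha$, $\beta$ and $1/\mu$. We have not optimized $c_0$, and the argument gives no superpolynomial bound for fixed $L$.
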